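# Approximation limits of an unfolding network for analysis-based Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM-DAD is an unfolding network for Compressed Sensing whose $L$ layers share one learned frame of $N$ vectors. Its generalization bounds control the difference between the true and the training loss, but leave open how small the true loss can be. We prove that every frame with ratio of frame bounds at most $\kappa$, combined with any regularization and penalty parameters, leaves an error of order at least $L^{-2}\sqrt{k/(\kappa N)}$ on some $k$-sparse vector in the unit ball. A single data distribution forces the same error on all such networks, up to logarithms. We then show that no exponent in this bound can be improved. At bounded redundancy, a tight frame attains it. For $k=1$, an explicit multiscale frame attains it in $L$, $N$ and $\kappa$ simultaneously. Thus redundancy can be traded for depth, although well-conditioned frames with rows of equal norm cannot exploit this.

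## 1. Introduction

*Compressed Sensing* (CS) seeks a structured vector $x\in\mathbb R^n$ from measurements $y=Ax+e\in\mathbb R^m$, with $m<n$. A *deep unfolding network* truncates an iterative solver for this problem and learns some of its ingredients from data [5].

The network ADMM-DAD [2] unfolds the alternating direction method of multipliers (ADMM) under the analysis sparsity model. It learns a redundant analysis operator $\Phi\in\mathbb R^{N\times n}$, which all $L$ layers share. Kouni and Panagakis [1] require the rows of $\Phi$ to form a frame. For $s$ training samples they obtain, roughly,
$$\mathcal L(h)\le\hat{\mathcal L}_{train}(h)+O\big(\sqrt{NnL/s}\big).\tag{1}$$
In their experiments, the test error decreases as $L$ and $N$ grow.

Related generalization bounds appear in [3, 6, 7, 8]; see also the survey [9]. However far the last term of (1) is reduced, the guarantee cannot fall below the smallest true loss in the hypothesis class. To our knowledge, this quantity has not been estimated for ADMM-DAD.

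In this paper, we determine how it depends on the depth, the redundancy and the frame bounds. Our contributions are the following.

1. In Section 3.2, we prove that the worst-case error on $k$-sparse vectors is at least of order $L^{-2}\sqrt{k/(\kappa N)}$, for every $A$, every frame and all hyper-parameters. We also bound the true loss from below.
2. In Section 3.3, we match the worst-case bound in $k$, $n$ and $L$ with a tight frame.
3. In Section 3.4, we construct a frame whose row norms range over many scales, and whose error on 1-sparse vectors is $O(L^{-2}(\kappa N)^{-1/2})$. Section 3.5 states the resulting optimal rates and their consequence for (1).

*Notation.* We write $\|\cdot\|$ for the Euclidean and the spectral norm, $e_i$ for the standard basis vectors, and $v_Z$ for the restriction of $v$ to an index set $Z$. The set of $k$-sparse vectors of norm at most 1 is $\mathcal X_k$. We put $\vartheta=1-m/n>0$. The rows of $\Phi$ are $\phi_p$. The frame operator $S=\Phi^T\Phi$ has extreme eigenvalues $0<\alpha\le\beta$. The *leverage scores* $\pi_p=\phi_p^TS^{-1}\phi_p$ lie in $[0,1]$, sum to $n$, and satisfy
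$$|\langle\phi_p,v\rangle|\le\sqrt{\pi_p}\,\|\Phi v\|.\tag{2}$$
We set $N_\Phi=N\max_p\pi_p\in[n,N]$. Soft thresholding is $\mathcal S_\tau$, and $\mathcal C_\tau=\mathrm{Id}-\mathcal S_\tau$ truncates each entry to $[-\tau,\tau]$. Unnumbered constants $c,C>0$ may change from line to line.

## 2. Background on unfolding ADMM for analysis-based CS

### 2.1. The hypothesis class

Let $\lambda,\rho>0$, $\tau=\lambda/\rho$ and $R=A^TA+\rho S$. Starting from $z^0=u^0=0$, ADMM for $\min_x\frac12\|Ax-y\|^2+\lambda\|\Phi x\|_1$ reads
$$
\begin{aligned}
x^{l+1}&=R^{-1}\big(A^Ty+\rho\Phi^T(z^l-u^l)\big),\\
z^{l+1}&=\mathcal S_\tau(\Phi x^{l+1}+u^l),\\
u^{l+1}&=u^l+\Phi x^{l+1}-z^{l+1}.
\end{aligned}\tag{3}
$$
The $z$-update is printed with $-u^l$ in [1, 2]. We use the standard sign, as do [4] and the later account of ADMM-DAD in [3].

The $L$-layer decoder is $h(y)=\sigma(x^{L+1})$, where $\sigma$ projects onto the ball of radius $B_{\rm out}\ge1$.

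**Definition 2.1.** For $N>n$ and $\kappa\ge1$, let $\mathbf H(N,L,\kappa)$ consist of these decoders, for all $\Phi\in\mathbb R^{N\times n}$ with $\beta/\alpha\le\kappa$ and all $\lambda,\rho>0$. The *approximation error* of this class is
$$\mathcal E_k(N,L,\kappa)=\inf_{h\in\mathbf H(N,L,\kappa)}\ \sup_{x\in\mathcal X_k}\|h(Ax)-x\|.$$

The constants in (1) involve both frame bounds, so the class to which (1) applies lies in some $\mathbf H(N,L,\kappa)$. We take noiseless measurements throughout, so the true loss is $\mathcal L(h)=\mathbb E\|h(Ax)-x\|^2$.

### 2.2. A nonexpansive form of the layers

Put $W=\rho\Phi R^{-1}\Phi^T$ and $b=\Phi R^{-1}A^Ty=(I-W)\Phi x$. In terms of the isometry $O=\Phi S^{-1/2}$,
$$W=O\big(I+\rho^{-1}S^{-1/2}A^TAS^{-1/2}\big)^{-1}O^T,\tag{4}$$
so $0\preceq W\preceq I$. The variable $w^l=z^l+u^l$ satisfies $z^l=\mathcal S_\tau(w^l)$, $u^l=\mathcal C_\tau(w^l)$, and
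$$
\begin{aligned}
w^{l+1}=\mathcal T(w^l)&:=\tfrac12w^l+\tfrac12(2W-I)\big(2\mathcal S_\tau(w^l)-w^l\big)+b,\\
\Phi x^{l+1}&=W\big(2\mathcal S_\tau(w^l)-w^l\big)+b.
\end{aligned}\tag{5}
$$
This is the classical Douglas–Rachford form of ADMM [16]. Both $2W-I$ and $2\mathcal S_\tau-\mathrm{Id}$ are 1-Lipschitz, so $\mathcal T$ is firmly nonexpansive.

**Remark 2.2.** Let $\rho\to0$ with $\tau$ fixed. By (4), $W$ tends to the orthogonal projector $\Pi$ onto $K=\Phi(\ker A)$. The output is continuous in $(W,x)$, so it converges uniformly on $\mathcal X_k$. Also, $\sigma$ does not increase the distance to a point of $\mathcal X_k$. To bound $\mathcal E_k$ from above, we may therefore take $W=\Pi$, choose any $\tau>0$ and ignore $\sigma$. Small values of $\rho$ also meet the assumption $\rho\|S^{-1}\|\|A\|<1$ of [1].

## 3. Approximation Analysis of ADMM-DAD

### 3.1. Comparison with linear decoders

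A linear decoder has a range of dimension at most $m$, so it cannot recover all sparse vectors. Bamberger, Heckel and Krahmer [12] use this rank obstruction for ReLU networks with one hidden layer. We show that ADMM-DAD is nearly linear outside a limited range of amplitudes.

For a diagonal matrix $D$ with entries in $\{0,1\}$, let $\tilde w^l,\tilde x^l$ be the iterates of (5) with $\mathcal S_\tau$ replaced by $D$.

**Lemma 3.1.** *There is a subspace $U_D$ of dimension at most $m$ such that, for all $x$,*
$$\|h(Ax)-x\|\ge\operatorname{dist}(x,U_D)-\frac2{\sqrt\alpha}\sum_{l=1}^L\Delta_l,\qquad\Delta_l=\|\mathcal S_\tau(\tilde w^l)-D\tilde w^l\|.$$

*Proof.* The map $y\mapsto\tilde x^{L+1}$ is linear; let $U_D$ be its range. We have $\|\mathcal T(\tilde w^l)-\tilde w^{l+1}\|\le\Delta_l$. Since $\mathcal T$ is nonexpansive, $\|w^L-\tilde w^L\|\le\sum_{l<L}\Delta_l$. By (5),
$$\sqrt\alpha\,\|x^{L+1}-\tilde x^{L+1}\|\le\|w^L-\tilde w^L\|+2\Delta_L.$$
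Finally, $\sigma$ multiplies its argument by a number in $(0,1]$, so it does not increase the distance to $U_D$. ∎

The projector onto $U_D^\perp$ has trace at least $\vartheta n$. Hence
$$\mathbb E\operatorname{dist}(\xi,U_D)^2\ge\vartheta\quad\text{whenever}\quad\mathbb E\,\xi\xi^T=I/n.\tag{6}$$
In particular, some $e_i$ is at distance at least $\sqrt\vartheta$ from $U_D$.

For $D=I$ we have $\Delta_l\le\tau\sqrt N$. Therefore
$$\|h(Ax)-x\|\ge\operatorname{dist}(x,U_I)-\tfrac12\sqrt\vartheta\qquad\text{if}\quad\tau\le\tau_0:=\frac1{4L}\sqrt{\frac{\vartheta\alpha}N}.\tag{7}$$
For $D=0$ we have
$$\tilde w^l=B_lx,\qquad B_l=\sum_{j=1}^l(I-W)^j\Phi,\qquad\Delta_l=\|\mathcal S_\tau(B_lx)\|.\tag{8}$$

### 3.2. Lower bounds for all frames

By (7), a small threshold fails on signals of norm 1. For a larger threshold, we look for a signal that is far from $U_0$ and never exceeds the threshold. We follow the method of Gluskin [18], which rests on Šidák's inequality [17]: for a centred Gaussian vector $g$,
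$$\mathbb P\big(|\langle a_j,g\rangle|\le c_j\text{ for all }j\big)\ge\prod_j\mathbb P\big(|\langle a_j,g\rangle|\le c_j\big).$$

**Theorem 3.2.** *For every $A$, every $1\le k\le n$, and all $N,L,\kappa$,*
$$\mathcal E_k(N,L,\kappa)\ge\frac{\vartheta^{5/4}}{180}\cdot\frac1{L^2}\sqrt{\frac k{\kappa N}}.$$

*Proof.* If $\tau\le\tau_0$, then (6) and (7) give an error of at least $\sqrt\vartheta/2$ at some $e_i$, which suffices. Suppose that $\tau>\tau_0$.

Choose a set $\Lambda$ of $k$ coordinates on which the principal submatrix of the projector onto $U_0^\perp$ has trace at least $\vartheta k$. Its eigenvalues $\mu_j$ lie in $[0,1]$, so $1+\mu_j\ge2^{\mu_j}$. Let $g$ be standard Gaussian on $\mathbb R^\Lambda$. Markov's inequality gives
$$\mathbb P\big(\operatorname{dist}(g,U_0)^2\le\vartheta k/4\big)\le e^{\vartheta k/8}\prod_j(1+\mu_j)^{-1/2}\le e^{\vartheta k/8}2^{-\vartheta k/2}\le e^{-\vartheta k/5}.\tag{9}$$

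Let $L'\in[L,2L)$ be a power of two. For $0\le d\le\log_2L'$, split $\{1,\dots,L'\}$ into $2^d$ equal intervals. For each such interval $\mathcal I$, let $a_{\mathcal I,p}$ be the rows of the matrix
$$\frac{2^d}{L'\sqrt\beta}\sum_{j\in\mathcal I}(I-W)^j\Phi,$$
restricted to the columns in $\Lambda$. This matrix has norm at most 1. Thus $\|a_{\mathcal I,p}\|\le1$ and $\sum_p\|a_{\mathcal I,p}\|^2\le k$.

Put $Q=(100/\vartheta)^{1/4}$ and impose all the constraints
$$|\langle a_{\mathcal I,p},g\rangle|\le Q2^{d/2},\qquad|g_j|\le Q.$$
By Markov's inequality for fourth moments, each constraint fails with probability at most $3Q^{-4}\le0.03$. The failure probabilities sum to at most
$$\sum_{d\ge0}2^d\,\frac{3k}{4^dQ^4}+\frac{3k}{Q^4}=0.09\,\vartheta k.$$
By Šidák's inequality, the constraints hold together with probability at least $e^{-0.18\vartheta k}$. This exceeds the bound in (9). So some $g$ satisfies all constraints and has $\operatorname{dist}(g,U_0)\ge\sqrt{\vartheta k}/2$.

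Each set $\{1,\dots,l\}$ with $l\le L$ is a disjoint union of our intervals, with at most one for each $d$. Hence
$$\|B_lg\|_\infty\le QL'\sqrt\beta\sum_{d\ge0}2^{-d/2}\le7QL\sqrt\beta.$$
The vector $x=\tau_0g/(7QL\sqrt\beta)$ lies in $\mathcal X_k$, and all $\Delta_l$ in (8) vanish at $x$. By Lemma 3.1, the error at $x$ is at least $\vartheta\sqrt k/(56QL^2\sqrt{\kappa N})$. ∎

The signal in this proof depends on $\Phi$. Since $\Phi$ is learned from data, we also need a distribution that is fixed in advance. Let $\xi$ be uniform on the vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Write $\mathcal L_t(h)$ for the true loss when $x=t\xi$.

**Theorem 3.3.** *Let $h\in\mathbf H(N,L,\kappa)$ have frame $\Phi$, and define $t_*>0$ by*
$$t_*^2=\frac{\vartheta k}{64\,\kappa N_\Phi L^4\log\big(8L^2\sqrt{\kappa/\vartheta}\big)}.$$
*Then either $\mathcal L_1(h)\ge\vartheta/4$, or $\mathcal L_t(h)\ge\vartheta t^2/4$ for all $0<t\le t_*$.*

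*Proof.* If $\tau\le\tau_0$, the first alternative follows from (6), (7) and Minkowski's inequality.

Let $\tau>\tau_0$ and $l\le L$. The range of $B_l$ lies in that of $\Phi$, and $\|B_l\|\le L\sqrt\beta$. By (2), row $p$ of $B_l$ has norm at most $L\sqrt{\beta\pi_p}$. Conditionally on the support of $\xi$, the entry $Y_p=(tB_l\xi)_p$ is a Rademacher sum. Its variance $V_p$ satisfies
$$V_p\le V:=\frac{t^2L^2\beta N_\Phi}{kN},\qquad\sum_pV_p\le t^2L^2\beta.$$
Hoeffding's inequality gives, still conditionally,
$$\mathbb E\,\mathcal S_\tau(Y_p)^2\le\int_0^\infty4v\,e^{-(\tau+v)^2/(2V_p)}\,dv\le4V_p\,e^{-\tau^2/(2V)}.$$
So for $D=0$, the subtracted term in Lemma 3.1 has root mean square at most $4tL^2\sqrt\kappa\,e^{-\tau_0^2/(4V)}$. For $t\le t_*$ this is at most $t\sqrt\vartheta/2$. Now apply (6) and Minkowski's inequality. ∎

If the rows have equal norms, then $\pi_p\le\operatorname{tr}S/(N\alpha)$, so $N_\Phi\le\kappa n$. For such frames, the lower bound of Theorem 3.3 does not decay with $N$. For general frames it does, but the error still cannot tend to zero at fixed $L$ and $\kappa$.

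**Proposition 3.4.** *For every $N$, we have $\mathcal E_1(N,L,\kappa)\ge\frac12\sqrt\vartheta\;2^{-22\kappa nL^6/\vartheta}$.*

*Proof.* For $j\ge0$, put $\theta_j=2^j\tau/(L^2\sqrt\beta)$, and let $n_j$ count the rows with $\pi_p>\theta_j^2$. Then $\sum_j\theta_j^2n_j\le\frac43\sum_p\pi_p=\frac43n$. So some $j\le22\kappa nL^6/\vartheta$ satisfies $\theta_j^2n_j\le\vartheta/(16\kappa L^6)$. Let $D$ select these $n_j$ rows, and let $\|x\|=2^{-j}$.

The linear iteration is nonexpansive, so $\|\tilde w^l\|\le l\|b\|$ and $\|\Phi\tilde x^l\|\le l\|b\|\le l\sqrt\beta\,2^{-j}$. On an unselected row, $\tilde w_p^l=\sum_{i\le l}\langle\phi_p,\tilde x^i\rangle$. By (2), this has modulus at most $\theta_jL^2\sqrt\beta\,2^{-j}=\tau$.

Hence $\Delta_l\le\tau\sqrt{n_j}$, and the subtracted term in Lemma 3.1 is at most
$$2^{1-j}L^3\theta_j\sqrt{\kappa n_j}\le2^{-j}\sqrt\vartheta/2.$$
Take $x=2^{-j}e_i$, with $i$ given by (6). ∎

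### 3.3. An upper bound with a tight frame

Both of our upper bounds use the following estimate, whose constant does not depend on the dimensions. It also holds when $N=n$.

**Proposition 3.5 (Proof in the supplementary material).** *Let $W=\Pi$, $f=\Phi x$, $Z=\{p:f_p=0\}$ and $\Gamma\ge1$. Assume that*

- *(H1) $\|v\|\le\Gamma N^{-1/2}\|v_Z\|_1$ for all $v\in K$;*
- *(H2) some $u^*\in K^\perp$ has $u_p^*=\tau\operatorname{sign}f_p$ for $p\notin Z$, and $|u_p^*|\le\tau/2$ for $p\in Z$.*

*Put $a=\tau\sqrt N$, and let $k'$ count the indices with $0<|f_p|<\tau/\Gamma$. Then, for $0<\varepsilon\le a$, we have $\|\Phi(x^{L+1}-x)\|\le\varepsilon$ whenever*
$$L\ge C_\Gamma\Big(1+\frac{\|\Pi f\|}a+\log\frac a\varepsilon+\frac{\tau\sqrt{k'}}\varepsilon\Big).$$

We will also use the dual form of (H1). Apply the Hahn–Banach theorem to the functional $v_Z\mapsto\langle g,v\rangle$, $v\in K$. This gives, for every $g\in\mathbb R^N$, a vector $q$ with
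$$\operatorname{supp}q\subset Z,\qquad\Pi q=\Pi g,\qquad\|q\|_\infty\le\Gamma N^{-1/2}\|\Pi g\|.\tag{10}$$

**Assumption A.** Every $v\in\ker A$ satisfies $\|v\|\le\Gamma n^{-1/2}\|v\|_1$.

For Gaussian $A$ with fixed ratio $m/n$, this holds with probability tending to one as $n\to\infty$, with $\Gamma$ depending only on that ratio [19, 20].

**Corollary 3.6.** *Under Assumption A, let $k\le n/(16\Gamma^2)$ and $L\ge C\log(en/k)$. Then $\mathcal E_k(N,L,1)\le CL^{-2}\sqrt{k/n}$ for all $N>n$. Here $C$ depends only on $\Gamma$.*

*Proof.* Stack $\lfloor N/n\rfloor$ copies of the identity and add zero rows. For $W=\Pi$, this tight frame has the same iterates $x^l$ as $\Phi=I$, so we apply Proposition 3.5 with $\Phi=I$.

Since $\|v\|_1\le\|v_Z\|_1+\sqrt k\|v\|$, condition (H1) holds with constant $2\Gamma$. Apply (10) to $g=\tau\operatorname{sign}x$. Then $\|q\|_\infty\le2\Gamma\tau\sqrt{k/n}\le\tau/2$, so $u^*=g-q$ satisfies (H2). With $C_0=4C_{2\Gamma}$, take $\tau=C_0/(L\sqrt n)$ and $\varepsilon=C_0\tau\sqrt k/L$. ∎

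### 3.4. A multiscale frame

With the preceding frame and $x=te_i$, the row $e_i$ needs about $\tau/t$ layers to reach its threshold. Until then, it biases the output. We add rows of geometrically increasing norm that cancel this bias exactly, after a much shorter time.

**Assumption B.** Any $m$ columns of $A$ are linearly independent, and $3m\ge n+5$.

Gaussian matrices of these dimensions satisfy Assumption B almost surely. We impose it throughout this subsection, where all constants depend only on $A$. Let $P$ be the orthogonal projector onto $\ker A$. Since $Ae_i\ne0$, we have $P_{ii}<1$.

**Lemma 3.7.** *For each $i$, the row space of $A$ contains vectors $q^{i,0},\dots,q^{i,3}$ with no zero entries, such that their $i$-th entries are $3,-1,-1,-1$ and their entries at any other coordinate form two pairs of opposite numbers. In particular, the four vectors sum to zero.*

*Proof.* Split the other $n-1$ coordinates into three groups of size at most $m-2$. Choose $a,a',a''$ in the row space, each with $i$-th entry 1, vanishing on the first, second and third group respectively. Take
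$$a+a'+a'',\qquad a-a'-a'',\qquad-a+a'-a'',\qquad-a-a'+a''.$$
At a coordinate $p$ of the first group, the entries are $\pm(a_p'+a_p'')$ and $\pm(a_p'-a_p'')$. The entry $a_p'$ is not constant on the affine space of admissible $a'$, because any $m$ entries of a vector in the row space can be prescribed. The other groups are treated in the same way. A generic choice therefore gives no zero entries. ∎

Let $q_-\le1$ and $q_+$ be the smallest and largest modulus of all these entries. Fix $0<\delta\le\min\{1/144,\,q_-/54\}$, to be decreased in Lemma 3.9, and integers $M\ge1$, $J\ge6$. For $1\le j\le J$, put
$$c_j=3^{-j}\ \ (j<J),\qquad c_J=\tfrac32\,3^{-J},\qquad\delta_j=\tfrac\delta2\big(2^{-j}+J^{-1}\big),$$
$$M_j=\Big\lceil\frac{Mc_j}{3^j\delta_j}\Big\rceil,\qquad\eta_j=\frac{Mc_j}{M_j}\le3^j\delta_j.$$
Define also
$$\nu_0=1,\qquad\omega_j=\nu_{j-1}+\eta_j,\qquad\nu_j=3\omega_j+\eta_j.$$
Since $\sum_j\delta_j\le\delta$, we have
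$$3^j\le\nu_j\le(1+4\delta)3^j,\qquad3^{j-1}\le\omega_j\le3^j,\qquad\eta_j\le3\delta\omega_j,\qquad4\sum_jc_j\eta_j\le6\delta.\tag{11}$$
For each coordinate $i$, the frame $\Phi$ contains

- $M$ copies of the *base row* $e_i$;
- $M_j$ copies of the *cascade row* $\omega_jq^{i,d}+\eta_je_i$, for each $1\le j\le J$ and $0\le d\le3$.

Because $\sum_dq^{i,d}=0$, the frame operator is
$$S=\gamma I+\Big(\sum_jM_j\omega_j^2\Big)\sum_{i,d}q^{i,d}(q^{i,d})^T,\qquad\gamma=M\Big(1+4\sum_jc_j\eta_j\Big).\tag{12}$$
We have $M_j\le1+3M9^{-j}\min\{2^j,J\}/\delta$. Hence
$$\#\text{rows}\le C(M+J),\qquad\beta/\alpha\le C\big(J^2+9^J/M\big).\tag{13}$$

Write $\mathcal C=\mathcal C_1$, $\mu=M/\gamma\in[1-6\delta,1]$ and $T_0=3^{1-J}$. The iteration will be governed by the map
$$F(X)=\gamma^{-1}P\Phi^T\mathcal C(\Phi X)=\mu P\,\mathcal C(X)+G(X),$$
where the cascade rows contribute
$$G(X)=\mu\sum_{p=1}^nPe_p\sum_{j,d}c_j\,\mathcal C\big(\omega_j\langle q^{p,d},X\rangle+\eta_jX_p\big).\tag{14}$$

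**Lemma 3.8.** *Let $0\le T\le T'$ and $E,E'\in\ker A$.*

*(a) $F(Te_i)=\psi(T)Pe_i$, where $0\le\psi(T)\le2T$, and $\psi(T)=0$ for $T\ge T_0$.*

*(b) $\|G(Te_i+E)-G(Te_i+E')\|\le6\delta\|E-E'\|$.*

*(c) If $\|E\|\le8T$, then $\|G(T'e_i+E)-G(Te_i+E)\|\le C_1(T'-T)$, with $C_1$ independent of $\delta$.*

*Proof.* (a) By Lemma 3.7, the terms of (14) with $p\ne i$ cancel in pairs. For $p=i$, the arguments are $\nu_jT$ once and $-\nu_{j-1}T$ three times. The sum telescopes:
$$\frac{\psi(T)}\mu=\mathcal C(T)+\sum_jc_j\big[\mathcal C(\nu_jT)-3\mathcal C(\nu_{j-1}T)\big]=\frac{T_0}2\big[\mathcal C(\nu_JT)-\mathcal C(\nu_{J-1}T)\big].$$
Now use (11).

(b) The vectors $q^{p,d}$ are orthogonal to $\ker A$. So the coefficient of $Pe_p$ in (14) changes by at most $4\sum_jc_j\eta_j|E_p-E_p'|$.

(c) Let $X=te_i+E$ with $t\in[T,T']$. Then $\eta_j|X_p|\le27\delta\omega_jt\le q_-\omega_jt/2$. So the arguments at level $j$ in (14) have modulus between $q_-\omega_jt/2$ and $2q_+\omega_jt$.

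Differentiate the piecewise linear coefficient of $Pe_p$ in $t$. The terms with $\eta_j$ contribute at most $6\delta$ in total. The terms with $\omega_j$ cancel if all four arguments have modulus below 1, and vanish if all have modulus above 1. Every remaining $j$ satisfies $1/(2q_+)\le\omega_jt\le2/q_-$. By (11), there are at most $2+\log_3(4q_+/q_-)$ such levels, and each contributes at most $6q_+$. ∎

**Lemma 3.9.** *For small enough $\delta$, there are $t_0,\theta\in(0,1)$ with the following property. Let $W=\Pi$, $\tau=1$ and $x=te_i$ with $0<t\le t_0$. Put $l_0=\lceil T_0/t\rceil+1$. Then*
$$\|x^l-x\|\le Ct\quad(l\ge1),\qquad\|x^l-x\|\le C\theta^{\,l-l_0}\quad(l>l_0).$$

*Proof.* By (12), $PS=\gamma P$ and $\Pi=\gamma^{-1}\Phi P\Phi^T$. Put $g^l=\gamma^{-1}P\Phi^Tu^l$. Then (3) and (5) give
$$x^1=x-Px,\qquad x^{l+1}=x^l-2g^l+g^{l-1},\qquad u^l=\mathcal C(u^{l-1}+\Phi x^l).\tag{15}$$
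We first study an auxiliary sequence in $\ker A$. Set $E^0=0$, $E^1=-Px$, and
$$X^l=lte_i+E^l,\qquad H^l=E^l-F(X^l),\qquad E^{l+1}=2H^l-H^{l-1}.\tag{16}$$
Step 4 will show that $\zeta^l:=E^l-E^{l-1}$ equals $x^l-x$.

If $\|E^l\|\le1$, then $\mathcal C(X^l)-\mathcal C(lte_i)=E^l-\chi_lE_i^le_i$ for some $\chi_l\in[0,1]$. We take $\chi_l=0$ if $lt+\|E^l\|\le1$, and $\chi_l=1$ if $lt-\|E^l\|>1$. By Lemma 3.8(a) and (b),
$$H^l=\chi_lE_i^lPe_i-\psi(lt)Pe_i+\epsilon^l,\qquad\|\epsilon^l\|\le12\delta\|E^l\|.\tag{17}$$

*Step 1: the early layers.* Take $t_0\le1/100$, so that $l_0t\le T_0+2t\le0.03$. We claim that
$$\|E^l\|\le8t\min\{l,l_0\}\le\tfrac14\qquad\text{if }(l-1)t<\tfrac12.\tag{18}$$
This holds for $l=0,1$. Suppose that it holds up to $l$, and that $lt<1/2$. Then $\chi_l=\chi_{l-1}=0$, so
$$\|E^{l+1}\|\le\tfrac14\max\{\|E^l\|,\|E^{l-1}\|\}+2\psi(lt)+\psi((l-1)t).$$
The $\psi$-terms sum to at most $6lt$, and vanish if $l\ge l_0$. This proves (18).

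*Step 2: geometric decay.* We prove by induction that
$$\|E^l\|\le C_2\theta^{\,l-l_0}\quad(l\ge l_0),\qquad\|E^l\|\le t/4\quad(lt\ge\tfrac12).\tag{19}$$
On $\ker A$, the map $BE=E_iPe_i$ is symmetric, with spectrum in $\{0,P_{ii}\}$. Consider the linear maps
$$\mathcal A_0(E,E')=(0,E),\qquad\mathcal A_1(E,E')=(2BE-BE',E).$$
The first is nilpotent. The second has spectral radius $\sqrt{P_{ii}}<1$, which is the modulus of the roots of $z^2-2P_{ii}z+P_{ii}$. So each is a strict contraction in a suitable norm. For small $\delta$, each still shrinks its norm by a factor $\theta<1$ after a perturbation of relative size $O(\delta)$.

Suppose that (19) holds for all indices below $l$. Together with (18), this shows for $j<l$ that $\chi_j=0$ if $jt\le1-t/4$, and $\chi_j=1$ if $jt>1+t/4$. At most one index lies in between.

By (17), from $j=l_0$ onwards the pair $(E^j,E^{j-1})$ evolves in three stages. It is first propagated by perturbations of $\mathcal A_0$, then by at most two steps of bounded norm, and then by perturbations of $\mathcal A_1$. This gives the first bound in (19), with $C_2$ depending only on the two norms. If $lt\ge1/2$, then $l-l_0\ge0.47/t$. The second bound follows once $t_0$ is small enough.

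*Step 3: the increments.* If $(l-1)t\ge1/2$, then $\|\zeta^l\|\le t/2$ by (19). Otherwise $\|X^l\|_\infty,\|X^{l-1}\|_\infty\le1$, so at both indices
$$H^j=(1-\mu)E^j-\mu jt\,Pe_i-G(X^j).$$
By (18) and Lemma 3.8(b), (c), we get $\|H^l-H^{l-1}\|\le12\delta\|\zeta^l\|+(1+C_1)t$. For such $l\ge2$, it follows that
$$\|\zeta^{l+1}\|\le\tfrac14\max\{\|\zeta^l\|,\|\zeta^{l-1}\|\}+3(1+C_1)t.$$
Also $\|\zeta^1\|,\|\zeta^2\|\le17t$. Hence $\|\zeta^l\|\le C_3t$ for all $l$, where $C_3=\max\{17,4+4C_1\}$. Since $C_3$ does not depend on $\delta$, we may assume that $3\delta(1+C_3)<q_-$.

*Step 4: identification with the network.* For a row $\phi$, put $a_l=\langle\phi,X^l\rangle$. The identity
$$\mathcal C(a_l)=\mathcal C\big(\mathcal C(a_{l-1})+a_l-a_{l-1}\big)\tag{20}$$
holds if $|a_{l-1}|\le1$, or if $a_l-a_{l-1}$ has the sign of $a_{l-1}$. We check this for each type of row.

- For a cascade row, every increment $\omega_jq_i^{p,d}t+\eta_j(te_i+\zeta^l)_p$ has the sign of $q_i^{p,d}$, by (11) and Step 3.
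- For a base row $e_p$ with $p\ne i$, we always have $|a_l|\le1/4$.
- For the row $e_i$, the inequality $|a_{l-1}|>1$ forces $(l-1)t\ge1/2$ and $a_{l-1}>0$. The increment is then at least $t/2$.

Induction with (15), (16) and (20) now gives $x^l=X^l-X^{l-1}$, $u^l=\mathcal C(\Phi X^l)$ and $g^l=F(X^l)$. Thus $x^l-x=\zeta^l$, and Steps 2 and 3 finish the proof. ∎

**Theorem 3.10.** *Under Assumption B, there is a constant $C_A$ such that*
$$\mathcal E_1(N,L,\kappa)\le\frac{C_A}{L^2\sqrt{\kappa N}}\qquad\text{whenever}\qquad\min\{L,N,\sqrt\kappa\}\ge C_A\log(\kappa N).$$

*Proof.* For a small $c>0$, take $M=\lfloor cN\rfloor$ and the largest $J$ with $9^J\le c\kappa M$. If $C_A$ is large, then $6\le J\le\log(\kappa N)$ and $T_0\le C/\sqrt{\kappa N}$. By (13), the frame has at most $N$ rows and $\beta/\alpha\le\kappa$. Add zero rows to reach $N$.

Let $W=\Pi$, $\tau=1$ and $x=te_i$. We claim that, for a constant $c_0>0$,
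$$\|x^{L+1}-x\|\le CT_0/L\qquad\text{for }0<t\le c_0L.\tag{21}$$

Suppose first that $t\le t_0$. If $t\le4T_0/L$, use the first bound of Lemma 3.9. Otherwise $l_0\le L/4+2$, and the second bound gives $C\theta^{L/2}$. This is at most $T_0/L$, because $L\ge C_AJ$.

For $t>t_0$, we use Proposition 3.5. The set $Z$ consists of the zero rows and the base rows $e_p$ with $p\ne i$. For $v\in\ker A$,
$$\|\Phi v\|=\sqrt\gamma\,\|v\|,\qquad\|(\Phi v)_Z\|_1=M\sum_{p\ne i}|v_p|\ge M\sqrt{1-P_{ii}}\,\|v\|.$$
Since $\gamma$, $M$ and $N$ are comparable, (H1) holds with a constant $\Gamma$. Letting $T\to\infty$ in Lemma 3.8(a) gives $P\Phi^T\operatorname{sign}f=0$, so $u^*=\operatorname{sign}f$ satisfies (H2).

The nonzero entries of $f$ have modulus at least $t_0q_-/2$, so $k'=0$ after enlarging $\Gamma$. Moreover, $\|\Pi f\|=\|\Phi Px\|\le t\sqrt\gamma$. With $\varepsilon=\sqrt\gamma\,T_0/L$, Proposition 3.5 gives (21) if
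$$L\ge C\big(1+t+\log(L/T_0)\big).$$
This holds for $t\le c_0L$, provided $c_0$ is small and $C_A$ is large.

The iterates are odd in $x$ and positively homogeneous in $(x,\tau)$. So with $\tau=1/(c_0L)$, estimate (21) bounds the error on all of $\mathcal X_1$ by $CT_0/L^2$. Remark 2.2 completes the proof. ∎

### 3.5. Optimal error bounds

Combining Theorem 3.2 with Corollary 3.6 and Theorem 3.10 gives our main result.

**Theorem 3.11.** *The two-sided estimate*
$$\mathcal E_k(N,L,\kappa)\asymp\frac1{L^2}\sqrt{\frac k{\kappa N}}$$
*holds in each of the following cases.*

1. *Assumption A holds, $k\le n/(16\Gamma^2)$, and $L\ge C\log(en/k)$ with $C$ as in Corollary 3.6. The implied constants depend only on $\Gamma$, $\vartheta$ and an upper bound for $\kappa N/n$.*
2. *Assumption B holds, $k=1$, and $\min\{L,N,\sqrt\kappa\}\ge C_A\log(\kappa N)$. The implied constants depend only on $A$.*

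In the second case, a depth of order $\log N$ and a ratio $\kappa$ of order $\log^2N$ suffice. By Proposition 3.4, some condition of this kind is necessary.

We return to the guarantee (1). Let $\mathcal D_k$ be the law of $2^{-j}\xi$, where $j\ge0$ is independent of $\xi$ and has probability $1/((j+1)(j+2))$. This distribution depends only on $k$ and $n$.

**Corollary 3.12.** *Under $\mathcal D_k$, for every $A$, all $N,L,\kappa$ and every $h\in\mathbf H(N,L,\kappa)$,*
$$\mathcal L(h)\ge\frac{c_\vartheta\,k}{\kappa N_\Phi L^4\log^3(2\kappa N_\Phi L)}\ge\frac{c_\vartheta\,k}{\kappa NL^4\log^3(2\kappa NL)}.\tag{22}$$

*Proof.* In Theorem 3.3, use $j=0$ for the first alternative and $j=\lceil\log_2(1/t_*)\rceil$ for the second. ∎

**Remark 3.13.** No refinement of (1) can certify a loss below (22), whatever the sample size or the training algorithm. Now fix $A$ and $\kappa$, and consider a guarantee whose complexity term is at least $c\sqrt{NL/s}$. Under $\mathcal D_k$, it cannot certify a loss below $c's^{-4/9}\log^{-3}s$ for any choice of $N$ and $L$. Indeed, if $NL\ge s^{1/9}$, the complexity term is already that large. Otherwise $NL^4\le s^{4/9}$, and (22) applies.

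**Comparison with related work.** The results of [1, 3, 6, 7, 8] are upper bounds on statistical errors and do not address $\mathcal E_k$.

For unfolded ISTA with layer-dependent parameters, Chen et al. [10] obtain an error that decays exponentially in $L$, and show that the thresholds must tend to zero. Liu et al. [11] give an exponentially small lower bound for a class of such networks. Theorem 3.2 shows that ADMM-DAD, at given $N$ and $\kappa$, has a polynomial floor however its frame is chosen.

The lower bound of [12] concerns one hidden layer and signals of unbounded norm. Ours holds at every depth, on the unit ball.

For a fixed problem instance, ADMM eventually converges linearly under suitable conditions [13, 14], and non-ergodic rates for the analysis model are studied in [15]. These results do not optimize over the frame. Eventual linear convergence is consistent with Theorem 3.2, because its onset depends on the signal. We know of no earlier counterpart of Theorem 3.10.

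## 4. Conclusion and Future Work

We proved that the error of ADMM-DAD on sparse vectors is at least of order $L^{-2}\sqrt{k/(\kappa N)}$, and that each exponent in this bound is optimal. Redundancy does not lower this floor for well-conditioned equal-norm frames. A multiscale frame achieves the full gain $(\kappa N)^{-1/2}$.

Two questions remain open. First, our multiscale construction covers only $k=1$ and $3m\ge n+5$, with constants that depend on $A$. We do not know whether the same gain is possible for larger $k$ or fewer measurements. Second, our lower bounds use signals of different norms. They apply to the network as defined in Section 2, and do not cover a variant that first normalizes $y$.

## References

[1] V. Kouni, Y. Panagakis, Generalization analysis of an unfolding network for analysis-based Compressed Sensing, arXiv:2303.05582.

[2] V. Kouni, G. Paraskevopoulos, H. Rauhut, G. C. Alexandropoulos, ADMM-DAD net: a deep unfolding network for analysis compressed sensing, ICASSP, 2022, 1506–1510.

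[3] V. Kouni, Adversarial generalization of unfolding (model-based) networks, NeurIPS, 2025, arXiv:2509.15370.

[4] S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers, Found. Trends Mach. Learn. 3 (2011).

[5] K. Gregor, Y. LeCun, Learning fast approximations of sparse coding, ICML, 2010.

[6] A. Behboodi, H. Rauhut, E. Schnoor, Compressive sensing and neural networks from a statistical learning perspective, arXiv:2010.15658.

[7] E. Schnoor, A. Behboodi, H. Rauhut, Generalization error bounds for iterative recovery algorithms unfolded as neural networks, arXiv:2112.04364.

[8] A. Shultzman, E. Azar, M. R. D. Rodrigues, Y. C. Eldar, Generalization and estimation error bounds for model-based neural networks, arXiv:2304.09802.

[9] H.-H. Chou, J. Maly, H. Rauhut, Compressive sensing – introduction and relations to deep learning, arXiv:2608.24211.

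[10] X. Chen, J. Liu, Z. Wang, W. Yin, Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds, NeurIPS, 2018.

[11] J. Liu, X. Chen, Z. Wang, W. Yin, ALISTA: analytic weights are as good as learned weights in LISTA, ICLR, 2019.

[12] S. Bamberger, R. Heckel, F. Krahmer, Approximating positive homogeneous functions with scale invariant neural networks, arXiv:2308.02836.

[13] L. Demanet, X. Zhang, Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit, arXiv:1301.0542.

[14] J. Liang, J. Fadili, G. Peyré, Local convergence properties of Douglas–Rachford and ADMM, arXiv:1606.02116.

[15] T. Zhang, Z. Liu, Y. Liu, Y. Ma, A non-ergodic convergence rate of ADMM for cosparse signal reconstruction, arXiv:2611.36800.

[16] J. Eckstein, D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992).

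[17] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967).

[18] E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, Math. USSR-Sb. 64 (1989).

[19] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Math. USSR-Izv. 11 (1977).

[20] A. Yu. Garnaev, E. D. Gluskin, On widths of the Euclidean ball, Soviet Math. Dokl. 30 (1984).

## Supplementary material: Proof of Proposition 3.5

Constants in this proof depend only on $\Gamma$. Put $\Pi'=I-\Pi$, $v^l=z^l-f$ and $r_l=\|w^{l+1}-w^l\|$. By (5),
$$w^{l+1}=\Pi z^l+\Pi'(u^l+f),\qquad\Phi(x^{l+1}-x)=\Pi v^l-\Pi u^l.$$
Consequently,
$$r_l^2=\|\Pi'v^l\|^2+\|\Pi u^l\|^2,\qquad\Pi u^{l+1}=\Pi(v^l-v^{l+1}),\qquad\Pi'(u^{l+1}-u^l)=-\Pi'v^{l+1}.\tag{23}$$
Firm nonexpansiveness gives
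$$\|\Pi'(v^l-v^{l+1})\|^2\le\|w^{l+2}-2w^{l+1}+w^l\|^2\le r_l^2-r_{l+1}^2,\tag{24}$$
so $r_l$ is nonincreasing. Applying (H1) to $\Pi v=v-\Pi'v$ gives, for every $v$,
$$\|\Pi v\|\le\Gamma N^{-1/2}\|v_Z\|_1+\Gamma\|\Pi'v\|.\tag{25}$$

Call $\bar u\in K^\perp$ a *certificate with margin $\mu>0$* if $\bar u=u^*$ off $Z$ and $|\bar u_p|\le\tau-\mu$ on $Z$. Since $u^l\in\tau\partial\|z^l\|_1$, a coordinatewise check gives
$$\langle v^l,u^l-\bar u\rangle\ge\mu\|v_Z^l\|_1.$$
Put $d_l=\|w^l-f-\bar u\|$. We have $w^l-f-\bar u=v^l+(u^l-\bar u)$ and $w^{l+1}-f-\bar u=\Pi v^l+\Pi'(u^l-\bar u)$. Therefore
$$d_l^2-d_{l+1}^2=r_l^2+2\langle v^l,u^l-\bar u\rangle\ge r_l^2+2\mu\|v_Z^l\|_1.\tag{26}$$

*Step 1: the initial phase.* Use $\bar u=u^*$, which has margin $\tau/2$. If $r_l>a/(4\Gamma)$, then (25) and (26) give
$$d_l\le\|v^l\|+2a\le\frac Ca\big(\tau\|v_Z^l\|_1+r_l^2\big)\le\frac{2C}a\,d_l(d_l-d_{l+1}).$$
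So $d_l-d_{l+1}\ge ca$. Since $d_1\le\|\Pi f\|+a$, there is $l_1\le C(1+\|\Pi f\|/a)$ such that $r_l\le a/(4\Gamma)$ for all $l\ge l_1$. For these $l$,
$$\frac\tau2\|v_Z^l\|_1\le\langle\Pi'v^l,u^l-u^*\rangle+\langle\Pi v^l,\Pi u^l\rangle\le2a\|\Pi'v^l\|+\frac a{4\Gamma}\|\Pi v^l\|.$$
Substituting this in (25) yields
$$\|v^l\|\le11\Gamma\|\Pi'v^l\|\le11\Gamma r_l,\qquad\|\Phi(x^{l+1}-x)\|\le12\Gamma r_l.\tag{27}$$

*Step 2: a nearby certificate.* Fix $l\ge l_1$ with $r_l>0$; if $r_l=0$, all later outputs are exact. Put
$$\chi=\|(u^l-u^*)_{Z^c}\|,\qquad\varrho=r_l+\chi\le3a,\qquad\eta=\Gamma\varrho/\sqrt N\le3\Gamma\tau.$$
Let $u'$ equal $u^l$ on $Z$ and $u^*$ off $Z$. Then $\|\Pi u'\|\le\varrho$. By (10), there is $u''\in K^\perp$ that differs from $u'$ only on $Z$, and by at most $\eta$ in each entry.

The vector
$$\bar u=\frac{\tau u''+4\eta u^*}{\tau+4\eta}$$
is a certificate with margin $\tau\eta/(\tau+4\eta)\ge\eta/(13\Gamma)$, and $\|\bar u-u''\|_\infty\le6\eta$. For this certificate, $d_l\le\|v^l\|+\chi+7\Gamma\varrho\le C\varrho$. Summing (26) gives
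$$\sum_{j\ge l}N^{-1/2}\|v_Z^j\|_1\le C\varrho.$$
Each summand is at most $\|v^j\|\le Cr_l$. By (23), (25) and (24), we obtain
$$\sum_{j\ge l}\|\Pi u^j\|^2\le r_l^2+\frac CN\sum_{j\ge l}\|v_Z^j\|_1^2+C\sum_{j\ge l}\|\Pi'(v^j-v^{j+1})\|^2\le Cr_l\varrho.\tag{28}$$

*Step 3: ascent of the dual objective.* We have $\langle u^{j+1}-u^j,z^{j+1}\rangle\ge0$. For $j\ge l$, relations (23) and (27) then give
$$
\begin{aligned}
\langle u^{j+1}-u^j,f\rangle&\ge\|\Pi'v^{j+1}\|^2-\|\Pi(u^{j+1}-u^j)\|\,\|v^{j+1}\|\\
&\ge\tfrac12\|\Pi'v^{j+1}\|^2-C\|\Pi(u^{j+1}-u^j)\|^2.
\end{aligned}
$$
Since $\langle u^j,f\rangle\le\langle u^*,f\rangle$ for all $j$, the partial sums of the left side are at most $\langle u^*-u^l,f\rangle$. This is at most $\chi\|v^l\|$, because $f=z^l-v^l$ vanishes on $Z$ and $(u_p^*-u_p^l)z_p^l\le0$. Together with (23), (27) and (28), we get
$$\sum_{j\ge l}r_j^2\le Cr_l(r_l+\chi).\tag{29}$$

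*Step 4: counting the layers.* If $|f_p|\ge\tau/\Gamma$ and $u_p^l\ne u_p^*$, then $z_p^lf_p\le0$. In that case $|u_p^l-u_p^*|\le2\tau\le2\Gamma|v_p^l|$. Hence $\chi\le2\tau\sqrt{k'}+Cr_l$. By (29) and monotonicity, for every integer $H\ge1$,
$$Hr_{l+H}^2\le Cr_l\big(r_l+\tau\sqrt{k'}\big).$$
So a bound $r_l\le\varepsilon'$ is halved within $C(1+\tau\sqrt{k'}/\varepsilon')$ further layers. Start from $r_{l_1}\le a$ and sum over $\varepsilon'=a,a/2,\dots$, until the bound is at most $\varepsilon/(12\Gamma)$. This takes at most $C(1+\log(a/\varepsilon)+\tau\sqrt{k'}/\varepsilon)$ layers, and (27) completes the proof. ∎
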